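# Exact Limits of Moment-Based Statistical Inference for Signal-Plus-Noise Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be learned about a low-rank signal matrix when the noise is specified only through moment conditions. The noise entries have mean zero and bounded variance, any $k$ of them are independent, and the signal-to-noise ratio stays bounded as the dimension $n$ grows. We prove that if $k$ tends to infinity after $n$, then the local minimax risk over all estimators converges to the risk of Bayes approximate message passing, at all but countably many noise levels. No restriction is placed on computation. The limit is approached in polynomial time by a likelihood-free method, which also gives valid row-wise confidence sets under unknown heteroskedasticity. If instead $k/n\to\infty$, the minimax risk converges to the Gaussian Bayes risk. The gap between these two risks, usually attributed to computation, is therefore exactly the statistical value of assuming independence of high order. The lower bound comes from a single random graph that satisfies the model for each of many distant signals.

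*Keywords:* approximate message passing, bounded independence, generalized Bayesian inference, minimax risk, moment conditions

## 1 Introduction

### 1.1 Background

Networks, incomplete rating tables and many other data sets are modeled as a low-rank signal matrix plus noise. The law of the noise is rarely known, so inference often rests on moment conditions instead of a likelihood. Xie and Wu (2022) developed such a framework. They use the leading eigenvectors of the data as instruments in an estimating equation for each row, and turn the equation into a calibrated generalized posterior. They also show that inverse-variance weights are best within their family of equations.

This leaves open how much moment conditions can reveal to an arbitrary procedure. The question is hardest when the signal-to-noise ratio is bounded, because the eigenvectors are then inconsistent. For independent Gaussian noise, two benchmarks are known in this regime. One is the Bayes risk (Lelarge and Miolane, 2019). The other is the risk of Bayes approximate message passing, or AMP (Montanari and Venkataramanan, 2021). The second can be much larger than the first, and the difference is conjectured to be the price of efficient computation.

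### 1.2 Overview

We show that the AMP risk is an exact statistical limit. We assume only that the noise is centered, has bounded variance and is $k$-wise independent. For binary data with mean matrix $M$, this amounts to the moment conditions
$$\mathbb E\prod_{ij\in S}(A_{ij}-M_{ij})=0,\qquad 1\le |S|\le k .$$
Our results are as follows.

(a) For every fixed $k$, no estimator has smaller worst-case risk than AMP, outside a countable set of noise levels. This covers the matrix loss and every continuous row-wise loss (Theorem 4.2).

(b) The obstruction is a failure of identification. One random graph can satisfy all the moment conditions exactly for each of many distant signals (Theorem 4.3).

(c) A polynomial-time method approaches the bound as $k$ grows. Its generalized method of moments (GMM) criterion gives confidence sets with the correct coverage (Theorem 4.1).

(d) When $k/n\to\infty$, Gaussian noise is least favorable and the minimax risk is the Gaussian Bayes risk (Theorem 4.4).

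Items (a) and (b) are the main contribution. Items (c) and (d) adapt known techniques.

### 1.3 Related work

For independent observations and a parameter of fixed dimension, the efficiency bound under moment conditions is due to Chamberlain (1987). Posteriors based on GMM criteria go back to Chernozhukov and Hong (2003). The matrix theory of Xie and Wu (2022) requires independent entries and a signal-to-noise ratio that grows faster than a power of $\log n$.

The closest earlier results show that AMP is optimal under Gaussian noise within a restricted class of estimators. Celentano, Montanari and Wu (2020) treat first-order methods. Montanari and Wein (2022) treat polynomials of constant degree in rank one. Li (2026) allows growing degree, and Fu, Jones, Sohn and Wein (2026) reach degree $o(n)$. Our lower bound covers every estimator, and enlarges the class of noise laws instead. It is the information-theoretic counterpart of the constant-degree theorem, and it does not imply the growing-degree ones.

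Bounded independence has been studied for random graphs by Alon and Nussboim (2008). Hsieh et al. (2026) use approximate moment matching to rule out particular families of tests. These works do not identify a minimax risk.

Several tools are borrowed. Ding, Hopkins and Steurer (2020) use multilinear polynomials to handle noise with only two moments. Tree expansions of AMP appear in Bayati, Lelarge and Montanari (2015). Our planted matrix is modeled on the conditioning method of Bolthausen (2014) and the planted fixed points of Huang (2024). Hiding a spike from low-degree statistics is the idea behind quiet planting (Bandeira et al., 2021). Our central limit argument follows Janson and Nowicki (1991), and the comparison of binary and Gaussian observations follows Deshpande, Abbe and Montanari (2017). The new step is to plant many signals around one fixed point and make the moment conditions exact for all of them at once.

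### 1.4 Organization

Section 2 defines the model and Section 3 the estimators. Section 4 states the main results, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

**Notations:** Data matrices are symmetric with zero diagonal, and their entries are indexed by pairs $e=ij$ with $i<j$. For a set $S$ of pairs, $B^S=\prod_{e\in S}B_e$. We view $S$ as a graph without isolated vertices, with $|S|$ edges and $v(S)$ vertices. The positive semidefinite order is $\preceq$, and $W_2$ is the quadratic Wasserstein distance. Constants in $O(\cdot)$ do not depend on $n$.

## 2 Signal-Plus-Noise Matrix Models

Fix a rank $d$, a closed ball $\Theta\subset\mathbb R^d$ and a noise level $\sigma>0$. We observe
$$A_{ij}=n^{-1/2}x_i^\top x_j+E_{ij},\qquad 1\le i<j\le n,\tag{2.1}$$
where $X=[x_1,\dots,x_n]^\top\in\Theta^n$ is unknown. Let $\mathcal N_k$ be the set of noise laws under which
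$$\mathbb EE_{ij}=0,\qquad \operatorname{var}(E_{ij})\le\sigma^2,\qquad\text{and any $k$ entries are independent.}$$

**Example 1 (Random graphs).** Join $i$ and $j$ with probability $1/2+x_i^\top x_j/(2\sigma\sqrt n)$, and code edges and non-edges by $\pm\sigma$. This gives (2.1). So does a sparse graph with edge probabilities $\rho_n+(\rho_n/n)^{1/2}x_i^\top x_j$ and $n\rho_n\to\infty$, after subtracting $\rho_n$ and dividing by $\rho_n^{1/2}$.

Let $P$ be a law with compact support in the interior of $\Theta$, and let $P_X$ be the empirical law of the rows of $X$. Put
$$\mathcal X_n(\epsilon)=\{X\in\Theta^n:W_2(P_X,P)\le\epsilon\}.$$
The local minimax risk is
$$R_n(k,\epsilon)=\inf_{\widehat M}\ \sup_{X\in\mathcal X_n(\epsilon)}\ \sup_{\mathcal N_k}\ \frac1{n^2}\sum_{i\ne j}\mathbb E(\widehat M_{ij}-x_i^\top x_j)^2 .$$
The infimum is over all randomized estimators, which may use $P$ and $\sigma$.

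For row-wise decisions, let $\mathcal A$ be a compact metric space and $\ell:\mathcal A\times\Theta\to\mathbb R$ a continuous loss. Fix a sequence $K_n$ with $2\sigma\le K_n=o(\sqrt n)$. Define $R^\ell_n(k,\epsilon)$ in the same way, using the loss $n^{-1}\sum_i\ell(\widehat a_i,x_i)$ and the additional restriction $|E_{ij}|\le K_n$.

The limits are expressed through a Gaussian experiment. For a $d\times d$ matrix $\Gamma\succeq0$, let
$$z=\Gamma^{1/2}x+g,\qquad x\sim P,\quad g\sim \mathrm N(0,I_d)\ \text{independent}.\tag{2.2}$$
Put $m=\mathbb E(x\mid z)$, $\psi(\Gamma)=\mathbb E\,mm^\top$ and $\Sigma=\mathbb E\,xx^\top$. The Bayes risks corresponding to our two losses are
$$r(\Gamma)=\|\Sigma\|_F^2-\|\psi(\Gamma)\|_F^2,\qquad r_\ell(\Gamma)=\mathbb E\min_{a\in\mathcal A}\mathbb E\{\ell(a,x)\mid z\}.$$
A larger $\Gamma$ gives a more informative experiment, so $\psi$ is nondecreasing and both risks are nonincreasing. All three are continuous in $(P,\Gamma)$ by dominated convergence.

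The iteration $\Gamma\mapsto\psi(\Gamma)/\sigma^2$, started at zero, is the state evolution of Bayes AMP. It increases to the least solution $\Gamma_\sigma$ of
$$\psi(\Gamma)=\sigma^2\Gamma .\tag{2.3}$$
By monotonicity, $\Gamma_\sigma\preceq\Gamma$ whenever $\psi(\Gamma)\preceq\sigma^2\Gamma$. In particular, $\Gamma_\sigma$ is nonincreasing in $\sigma$. Hence $\Gamma_{\sigma-}=\lim_{s\uparrow\sigma}\Gamma_s$ equals $\Gamma_\sigma$ for all but countably many $\sigma$.

## 3 Moment-Based Estimation Framework

### 3.1 Estimating equation

We replace the eigenvectors by polynomial instruments. Choose polynomial maps $f_0,\dots,f_{t_*-1}:\mathbb R^d\to\mathbb R^d$, and set $C_0=D_0=0$. With $x\sim P$ and $\eta_t\sim\mathrm N(0,\sigma^2D_t)$ independent, put $F_t=f_t(C_tx+\eta_t)$ and
$$C_{t+1}=\mathbb E\,F_tx^\top,\qquad D_{t+1}=\mathbb E\,F_tF_t^\top,\qquad p_t(y)=\mathbb Ef_t(y+\eta_t).$$
Write $(C,D)=(C_{t_*},D_{t_*})$. Consider the iteration
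$$m_i^0=0,\qquad m_i^{t+1}=p_t\Big(n^{-1/2}\sum_jA_{ij}m_j^t\Big).$$
When $m_i^t$ is expanded, each term is indexed by a tree with root $i$ whose other nodes carry summation indices. Let $\widehat m_i^t$ be the sum of the terms in which all nodes carry distinct indices, and put $\widehat m_i=\widehat m_i^{t_*}$.

Let $\widehat m_j^{(i)}$ be $\widehat m_j$ without the terms that use the index $i$. Let $\widehat M_{ij}$ be $\widehat m_i^\top\widehat m_j$ without the terms whose two trees share an index. All of these are multilinear polynomials in $A$ of bounded degree, so they can be computed in polynomial time. The estimating equation for row $i$ is
$$y_i-Cx=0,\qquad y_i=n^{-1/2}\sum_{j\ne i}A_{ij}\widehat m_j^{(i)} .$$

**Proposition 3.1.** *Let $Q=\sigma^2\Gamma_\sigma$. The integer $t_*$ and the maps $f_t$ can be chosen so that $(C,D)$ is arbitrarily close to $(Q,Q)$.*

### 3.2 Generalized Bayesian estimation

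Following Xie and Wu (2022), we use the GMM criterion
$$q_i(x)=(y_i-Cx)^\top\widehat\Omega_i^{-1}(y_i-Cx),\qquad \widehat\Omega_i=\frac1n\sum_{j\neq i}A_{ij}^2\,\widehat m_j^{(i)}\widehat m_j^{(i)\top},$$
whenever $\widehat\Omega_i$ is invertible. The generalized posterior of $x_i$ is proportional to $e^{-q_i(x)/2}P(dx)$. It does not use the individual variances.

## 4 Main Results

### 4.1 Large sample properties of the estimating equation

**Theorem 4.1.** *Suppose $P_X\to P$, the noise law is in $\mathcal N_{k_n}$ with $k_n\to\infty$, and $|E_{ij}|\le K_n$. Put $\Omega_i=\mathbb E\widehat\Omega_i$. Then, uniformly in $i$:*

*(i) $\Omega_i\preceq\sigma^2D+o(1)I_d$, and $\widehat\Omega_i-\Omega_i\to0$ in probability.*

*(ii) The bounded Lipschitz distance between the law of $y_i-Cx_i$ and $\mathrm N(0,\Omega_i)$ tends to zero.*

*Consequently, if $\lambda_{\min}(\Omega_i)$ is bounded away from zero, then $\{x:q_i(x)\le\chi^2_{d,1-\alpha}\}$ covers $x_i$ with probability tending to $1-\alpha$.*

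### 4.2 The limit of moment-based inference

Proposition 3.1 and Theorem 4.1 show that each row can be learned about as well as in experiment (2.2) with $\Gamma=\Gamma_\sigma$. Our main theorem says that no procedure can guarantee more.

**Theorem 4.2 (Minimax risk under bounded independence).** *For every $k\ge1$ and $\epsilon>0$,*
$$\liminf_{n\to\infty}R_n(k,\epsilon)\ge r(\Gamma_{\sigma-}).$$
*Conversely,*
$$\lim_{k\to\infty,\ \epsilon\to0}\ \limsup_{n\to\infty}R_n(k,\epsilon)\le r(\Gamma_\sigma).$$
*Both statements also hold with $(R_n^\ell,r_\ell)$ in place of $(R_n,r)$. The two bounds coincide for all but countably many $\sigma$.*

The lower bound already holds for the dense graphs of Example 1. It rests on the next result. Let $P^{(L)}_\Gamma$ be the joint law of $L$ conditionally independent draws from the posterior of $x$ in (2.2).

**Theorem 4.3 (One graph with many signals).** *Suppose $P$ has finite support, $0<s<\sigma$ and $\psi(\Gamma)=s^2\Gamma$. Fix $k$ and $L$. For all large $n$ there is a random tuple $(A,X^1,\dots,X^L)$, with every $A_{ij}\in\{-\sigma,\sigma\}$, such that:*

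*(i) For each $l$, conditionally on $X^l$, the entries of $A$ are $k$-wise independent with means $n^{-1/2}x_i^{l\top}x_j^l$.*

*(ii) The empirical law of $(x_i^1,\dots,x_i^L)$, $1\le i\le n$, is nonrandom and converges to $P^{(L)}_\Gamma$.*

Any two of these signals are at squared distance $2r(\Gamma)+o(1)$ in the matrix loss. A confidence set with coverage $1-\alpha$ over the model must contain at least $(1-\alpha)L$ of them on average, however it is built.

### 4.3 Independence of high order

Let the rows be drawn independently from $P$, and let the noise be independent $\mathrm N(0,1/t)$. Lelarge and Miolane (2019) prove that the mutual information between $X$ and $A$, divided by $n$, converges to an explicit concave function $\mathcal I(t)$. Where $\mathcal I$ is differentiable, the Bayes risk at noise level $\sigma$ converges to $r_G(\sigma)=4\mathcal I'(\sigma^{-2})$.

**Theorem 4.4.** *If $k_n/n\to\infty$ and $\mathcal I$ is differentiable at $\sigma^{-2}$, then*
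$$\lim_{\epsilon\to0}\limsup_{n\to\infty}|R_n(k_n,\epsilon)-r_G(\sigma)|=0 .$$

## 5 Examples

**A hidden community.** Let $d=1$, and let $x=(\lambda/p)^{1/2}$ with probability $p$ and $x=0$ otherwise. Bounding the posterior probability by the posterior odds gives
$$\psi(\Gamma)\le\frac{\lambda p}{1-p}\,e^{\lambda\Gamma/p}.$$
If $e\lambda^2\le\sigma^2(1-p)$, then $\psi(p/\lambda)\le\sigma^2p/\lambda$, so $\Gamma_\sigma\le p/\lambda$ and
$$r(\Gamma_\sigma)\ge\lambda^2-\sigma^4p^2/\lambda^2 .$$
This is the threshold found for message passing by Deshpande and Montanari (2015). On the other hand, $\mathcal I$ is concave and bounded by the binary entropy $h(p)$, so $r_G(\sigma)\le4\sigma^2h(p)$.

Take $\lambda=1/2$, $p=0.001$ and a nonexceptional $\sigma$ close to one. The zero estimator has risk $0.25$. The limiting minimax risk exceeds $0.249$ for every fixed $k$, and is below $0.032$ when $k/n\to\infty$.

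**Two balanced communities.** Let $x$ be uniform on $\{\pm\sqrt\lambda\}$. Then $\Gamma_s=0$ for all $s$. For any fixed $k$ and $\lambda$, no estimator asymptotically improves on $\widehat M=0$. Under full independence, the leading eigenvector is informative once $\lambda$ is large enough. Its success at a bounded signal-to-noise ratio therefore cannot be deduced from independence of any fixed order.

## 6 Discussion

The least solution of (2.3) gives the efficiency bound for moment conditions of finite order. A procedure that improves on it must rely on further properties of the noise. This conclusion needs no complexity assumption, and it makes no claim about running time under Gaussian noise.

Three limitations remain. First, the estimators use $P$ and the variance bound $\sigma^2$, and we have not studied adaptation to them. Second, the bounds may differ at countably many noise levels. Third, the lower bound is proved for fixed $k$, and hence for $k$ growing sufficiently slowly, but with no explicit rate. We expect AMP started from the eigenvectors to be minimax for $\log n\ll k\ll n$. That range remains open.

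---

# Supplementary Material

## A Technical Preparations

**Lemma A.1.** *Let $A$ have $k$-wise independent entries. Let $B$ have independent entries with the same means and no smaller variances. If $f$ is multilinear of degree at most $k/2$, then $\mathbb Ef(A)=\mathbb Ef(B)$ and $\operatorname{var}f(A)\le\operatorname{var}f(B)$.*

*Proof.* Write $f(A)=\sum_Sc_S(A-\mathbb EA)^S$. Any two monomials together involve at most $k$ entries. The mean is therefore $c_\emptyset$, and the variance is $\sum_{S\ne\emptyset}c_S^2\prod_{e\in S}\operatorname{var}A_e$. The same formulas hold for $B$. ∎

**Lemma A.2.** *Suppose the entries are independent, $|E_{ij}|\le\sqrt n$ and $P_X\to P$. Let $\mu_i$ and $\Lambda_i$ be the mean and second moment matrix of $f_t(C_tx_i+\eta_t)$ at $t=t_*-1$. The following hold uniformly in $i\ne j$.*

*(i) If $G_i$ and $G'_j$ are fixed monomials in the coordinates of $\widehat m_i$ and $\widehat m_j$, then $\mathbb EG_i=O(1)$ and $\operatorname{cov}(G_i,G_j')=O(1/n)$.*

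*(ii) If all variances equal $\sigma^2$, then up to errors $o(1)$,*
$$\mathbb E\widehat m_i=\mu_i,\quad \mathbb E\widehat m_i\widehat m_i^\top=\Lambda_i,\quad \mathbb E\widehat M_{ij}=\mu_i^\top\mu_j,\quad \mathbb E\widehat M_{ij}^2=\operatorname{tr}(\Lambda_i\Lambda_j).$$

*Proof.* Put $a_e=A_e/\sqrt n$. Every fixed moment of $a_e$ of positive order is $O(1/n)$. Expand a product of tree sums and group its terms by which indices coincide. If the union of the trees has $v$ non-root vertices and $h$ distinct edges, the group contributes $O(n^{v-h})$.

Every vertex is connected to a root, so $v\le h$. Equality requires the union to be a forest with one root in each component. This proves the first bound in (i). It also shows that the terms in which a tree rooted at $i$ meets a tree rooted at $j$ contribute $O(1/n)$, both to the expectation of the product and to the product of expectations. All other terms factor by independence. This proves the covariance bound, and reduces the last two formulas in (ii) to the first two.

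We prove those by induction on $t$. A monomial of $p_t$ contributes to $\widehat m_i^{t+1}$ a sum of products of factors $a_{ij}\widehat m_j^t$ over distinct neighbors $j$. In a product of two such monomials, the union is a tree only if the subtrees below different neighbors are disjoint. Up to $O(1/n)$, the expectation is thus a sum over partial matchings between the factors of the two monomials. Unmatched factors and matched pairs contribute, respectively,
$$\sum_j\mathbb Ea_{ij}\,\mathbb E\widehat m_j^t=C_tx_i+o(1),\qquad \sum_j\mathbb Ea_{ij}^2\,\mathbb E\widehat m_j^t\widehat m_j^{t\top}=\sigma^2D_t+o(1).$$
This is Wick's formula for the second moment of $f_t(C_tx_i+\eta_t)$, since the pairings within one copy of $f_t$ are exactly those that turn $f_t$ into $p_t$. With a single monomial there are no matchings, and the mean is $p_t(C_tx_i)+o(1)$. Averaging over $i$ gives $C_{t+1}$ and $D_{t+1}$, which completes the induction. ∎

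## B Proofs of the Main Results

### B.1 Proof of Proposition 3.1

Let $\mathcal R$ be the closure of the set of attainable pairs $(C_t,D_t)$. For a fixed polynomial $f_t$, the update of the pair is continuous, so it maps $\mathcal R$ into itself.

Suppose $(\sigma^2\Gamma,\sigma^2\Gamma)\in\mathcal R$. At this pair, observing $C_tx+\eta_t$ is equivalent to (2.2). The observation has sub-Gaussian tails, so polynomials approximate the posterior mean in $L^2$. Hence $(\psi(\Gamma),\psi(\Gamma))\in\mathcal R$. Iterating from $\Gamma=0$ and passing to the limit gives $(Q,Q)\in\mathcal R$. ∎

### B.2 Proof of Theorem 4.1

First let the entries be independent. Row $i$ is independent of the instruments $\widehat m_j^{(i)}$, and Lemma A.2 applies to them after that row is deleted. By Lemma A.1, their means are $\mu_j+o(1)$ and their second moments are at most $\Lambda_j+o(1)I_d$. This gives the bound on $\Omega_i$.

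Condition on the instruments. By Lemma A.2(i), the conditional mean of $y_i$ is $Cx_i+o_{L^2}(1)$. Likewise, the conditional covariance of $y_i$ and the conditional mean of $\widehat\Omega_i$ are $\Omega_i+o_{L^2}(1)$. The conditional variances of the entries of $\widehat\Omega_i$ have expectation $O(K_n^2/n)$, which proves (i). The Lyapunov sum for $y_i$ is at most
$$\sigma^2K_nn^{-3/2}\sum_j\|\widehat m_j^{(i)}\|^3=o_{\mathbb P}(1),$$
which proves (ii).

Now let the entries be $k_n$-wise independent. Each fixed moment of $(y_i,\widehat\Omega_i)$ eventually equals its value for independent entries with the same marginals. Thus (i) persists. Since $y_i$ is itself a tree sum, all its moments are bounded by Lemma A.2(i). So (ii) persists by the method of moments, applied along subsequences on which $\Omega_i$ converges. ∎

### B.3 Proof of Theorem 4.2

**Upper bounds.** It suffices to consider arbitrary sequences with $k_n\to\infty$ and $P_X\to P$. By Lemma A.1, the risk of $\widehat M$ is eventually at most its risk under independent noise uniform on $\{\pm\sigma\}$. By Lemma A.2, the latter converges to
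$$\|\Sigma\|_F^2-2\|C\|_F^2+\|D\|_F^2 .$$
Proposition 3.1 makes this arbitrarily close to $r(\Gamma_\sigma)$.

For the loss $\ell$, add to $y_i$ a centered Gaussian vector whose covariance is the positive part of $\sigma^2D-\widehat\Omega_i$. By Theorem 4.1, the sum is asymptotically $\mathrm N(Cx_i,\sigma^2D)$. In the experiment $\mathrm N(Qx,\sigma^2Q)$, the risk $r_\ell(\Gamma_\sigma)$ is approached by randomized rules with finitely many actions and continuous action probabilities. The risk of each such rule is continuous in $(C,D)$, so Proposition 3.1 again gives the bound.

**Lower bounds for finite support.** Apply Theorem 4.3 with $\Gamma=\Gamma_s$, where $s<\sigma$. For large $n$, each $X^l$ lies in $\mathcal X_n(\epsilon)$. Its conditional noise law is in $\mathcal N_k$, with entries bounded by $2\sigma$. The maximal risk of an estimator is therefore at least its expected loss averaged over the $L$ signals.

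For the matrix loss, this average is at least $n^{-2}$ times the sum over $i\ne j$ of the empirical variance of $(x_i^{l\top}x_j^l)_{l\le L}$. That quantity converges to $(1-1/L)\,r(\Gamma_s)$.

For the loss $\ell$, the corresponding limit is $\mathbb E\min_aL^{-1}\sum_l\ell(a,x^l)$. It tends to $r_\ell(\Gamma_s)$ as $L\to\infty$, by the uniform law of large numbers conditionally on $z$. Letting $L\to\infty$ gives the lower bounds $r(\Gamma_s)$ and $r_\ell(\Gamma_s)$.

**Lower bounds for general $P$.** Fix $s<s'<\sigma$, put $\Gamma=\Gamma_s$, and let $\Pi$ project onto the range of $\Gamma$. Since $\psi(\Gamma)=s^2\Gamma$, we have $\mathbb E\{(I-\Pi)x\mid z\}=0$. Gaussian convolution is injective, so $\mathbb E\{(I-\Pi)x\mid\Pi x\}=0$.

Let $\mathcal F$ be generated by a fine finite partition of the values of $\Pi x$, and let $\mathcal G\supset\mathcal F$ be generated by a fine finite partition of the values of $x$. Define
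$$x'=\mathbb E(\Pi x\mid\mathcal F)+\mathbb E\{(I-\Pi)x\mid\mathcal G\}.$$
Its law $P'$ has finite support and tends to $P$ as the partitions are refined. Also, $\mathbb E\{(I-\Pi)x'\mid\Pi x'\}=0$. Thus $\psi_{P'}(\Gamma)$ has range inside that of $\Gamma$ and tends to $s^2\Gamma$. For fine partitions, $\psi_{P'}(\Gamma)\preceq s'^2\Gamma$, so the least fixed point for $(P',s')$ is at most $\Gamma$.

A small neighborhood of $P'$ lies within the $\epsilon$-neighborhood of $P$. The finite case and monotonicity therefore bound our risks from below by the Bayes risks for $(P',\Gamma)$. Let $P'\to P$, and then let $s\uparrow\sigma$. ∎

### B.4 Proof of Theorem 4.4

Write $\theta_{ij}=n^{-1/2}x_i^\top x_j$. For an exchangeable prior $\nu$ on $\mathcal X_n(\epsilon)$, let $I_\nu(t)$ and $B_\nu(t)$ be the mutual information and Bayes risk under independent $\mathrm N(0,1/t)$ noise. By Guo, Shamai and Verdú (2005), $I_\nu'=nB_\nu/4$. In particular, $I_\nu$ is concave.

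**Gaussian noise.** With $Z$ standard Gaussian and $X\sim\nu$,
$$I_\nu(t)=-\mathbb E\log\int\exp\Big\{\sqrt t\,\langle Z,\theta'-\theta\rangle-\frac t2\|\theta'-\theta\|^2\Big\}\,\nu(dX').$$
Any two such priors can be coupled within Frobenius distance $2\epsilon\sqrt n$, by matching rows optimally and applying a common random permutation. The signals have rank at most $d$, so this coupling changes the exponent by $O\{\epsilon\sqrt n(\|Z\|_{\rm op}+\sqrt n)\}$. Hence it changes $I_\nu$ by $O(\epsilon n)$.

Conditioning $P^{\otimes n}$ on $\mathcal X_n(\epsilon)$, an event of probability $1-o(1)$, changes the information by $o(n)$. Therefore $I_\nu/n=\mathcal I+O(\epsilon)+o(1)$ uniformly in $\nu$. By concavity, $B_\nu(t)\to4\mathcal I'(t)$ uniformly in $\nu$ at each differentiability point, as $n\to\infty$ and then $\epsilon\to0$. Gaussian noise belongs to $\mathcal N_k$, so the lower bound follows.

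**Binary noise.** Fix $\sigma<c<c'<s$. Let $B^\pm_\nu$ be the Bayes risk for independent entries in $\{\pm c'\}$ with means $\theta_e$. Let $J(p)$ be the information when each of these entries is revealed with probability $p$.

For a scalar $\theta=O(n^{-1/2})$ with any law, a Taylor expansion shows that one such partially revealed entry carries information
$$\frac{p\operatorname{var}(\theta)}{2c'^2}+O(n^{-3/2}).$$
So does one Gaussian entry of precision $p/c'^2$. Replacing the entries one at a time and using the chain rule gives $J(p)=I_\nu(p/c'^2)+O(\sqrt n)$.

The derivative $J'(p)$ is the sum over $e$ of the information in entry $e$ given the other revealed entries. By the same expansion, $J'(p)\ge nB_\nu^\pm/(4c'^2)-O(\sqrt n)$. Integrate over $p\in[c'^2/s^2,1]$ and use the concavity of $I_\nu$ to obtain
$$B_\nu^\pm\le B_\nu(s^{-2})+O(n^{-1/2}).$$
By the minimax theorem and permutation invariance, some bounded estimator $f$, a function of the signs, has maximal risk at most $\sup_\nu B_\nu(s^{-2})+o(1)$ in this binary model.

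**Arbitrary noise.** Write each coordinate of $f$ as a multilinear polynomial. Let $\bar f$ be obtained by multiplying its degree-$j$ part by $(c/c')^j$. By Jensen's inequality, the risk of $\bar f$ in the $\pm c$ model is at most that of $f$ in the $\pm c'$ model.

Choose $q>2$ with $\varrho=(c/c')\sqrt{q-1}<1$. Under uniform signs, hypercontractivity (O'Donnell, 2014, Chapter 9) bounds the $L^q$ norm of the part of $\bar f$ above degree $k_n/2$ by $O(\varrho^{k_n/2})$. The density of the signs in the $\pm c$ model has $L^{q/(q-2)}$ norm $e^{O(n)}$, because $\sum_e\theta_e^2=O(n)$. By Hölder's inequality and $k_n/n\to\infty$, deleting this part changes the risk by $o(1)$.

Evaluate the truncated polynomial at $A/c$. Since $\sigma^2\le c^2-\theta_e^2$ for large $n$, Lemma A.1 bounds its risk over $\mathcal N_{k_n}$ by $\sup_\nu B_\nu(s^{-2})+o(1)$. Finally, let $s\downarrow\sigma$ through differentiability points. ∎

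## C Proof of Theorem 4.3

We first build a random matrix whose connected subgraph statistics are within $O(1)$ of the correct values for all $L$ signals. We then show that these statistics can be placed near any prescribed values. A finite mixture of such matrices makes the moment conditions exact.

### C.1 Vertex types and a candidate matrix

Let $\mathcal S$ be the support of $P$. Write $s^2\Gamma=HH^\top$, where $H$ has full column rank, possibly zero. Experiment (2.2) is equivalent to observing $z=H^\top x+g$ with $g\sim\mathrm N(0,s^2I)$. Since $\mathbb E\,mm^\top=HH^\top$, we can write $m=Hw$ with $\mathbb E\,ww^\top=I$.

Draw $x^1,\dots,x^L$ independently from the posterior given $z$, and call $u=(z,w,x^1,\dots,x^L)$ a *type*. With an independent $\eta\sim\mathrm N(0,s^2I)$ and $\mathrm i=\sqrt{-1}$, put
$$\delta^l=x^l-Hw,\qquad g^l=z-H^\top x^l,\qquad \zeta^l=g^l+\mathrm i\eta .$$
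The vector $\zeta^l$ is circular complex Gaussian and independent of $x^l$. Also, $\mathbb E(\delta^{l'}\mid z,x^l)=0$ for $l'\ne l$. Hence, for every function $\phi$ and every polynomial $q$ of degree less than $k$,
$$\mathbb E\,\phi(x^l)(\zeta^l)^{\otimes j}=0\quad(1\le j\le k),\qquad \mathbb E\,\phi(x^l)\,q(z,w,\eta)\,\delta^{l'}=0\quad(l'\ne l).\tag{C.1}$$

Given finitely many integrable functions, any probability law can be replaced by a finitely supported one with the same integrals (Bayer and Teichmann, 2006). Apply this to the products of an indicator of $(x^1,\dots,x^L)$ with a monomial in $(z,w)$ of degree at most $k+2$. Then average over permutations of the $x^l$. The resulting law $\pi$ has finite support $\mathcal U$ and satisfies both (C.1) and $\mathbb E\,ww^\top=I$. Its marginal on $\mathcal S^L$ is $P_\Gamma^{(L)}$, which has full support.

Give type $u$ to $\lfloor n\pi(u)\rfloor$ vertices. Give the remaining $O(1)$ vertices a type with $x^1=\dots=x^L$. This defines deterministic signals $X^1,\dots,X^L$ that are row permutations of one another. Put $\theta^l_{ij}=n^{-1/2}x_i^{l\top}x_j^l$.

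Fix $b\in(s,\sigma)$. Let $\xi_{ij}$ be uniform signs and let $V_{ij}\in\{\pm b\}$ have mean $s$, all independent for $i<j$ and extended symmetrically. Put $\gamma_i=sn^{-1/2}\sum_{j\ne i}\xi_{ij}w_j$ and $m_i=Hw_i$, and define
$$Y_{ij}=\xi_{ij}V_{ij}+n^{-1/2}\Big\{(z_i-\gamma_i)^\top w_j+w_i^\top(z_j-\gamma_j)-m_i^\top m_j+\sum_{l}\delta_i^{l\top}\delta_j^l\Big\}.\tag{C.2}$$
Substituting $z=H^\top x^l+g^l$ shows that, for every $l$, the expression in braces equals
$$x_i^{l\top}x_j^l+(g_i^l-\gamma_i)^\top w_j+w_i^\top(g_j^l-\gamma_j)+\sum_{l'\ne l}\delta_i^{l'\top}\delta_j^{l'} .\tag{C.3}$$

Given a coloring of the vertices, a *class* is an isomorphism class of colored edge sets with between $1$ and $k$ edges. For the coloring by types, define
$$T_\alpha(B)=n^{-v(\alpha)/2}\sum_{S\in\alpha}B^S,$$
and let $T(B)$ be the vector of these statistics over connected classes $\alpha$. Define $T^l_\beta(B)$ in the same way for the coloring by $x_i^l$. Then $T^l_\beta$ is the sum of the $T_\alpha$ over the classes $\alpha$ that reduce to $\beta$.

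### C.2 Means of the connected statistics

**Lemma C.1.** *For every $l$ and every connected $\beta$, $\ \mathbb ET^l_\beta(Y)=T^l_\beta(\theta^l)+O(1)$.*

*Proof.* Fix $S\in\beta$. Take commuting formal variables $t_e$ with $t_e^2=0$ for $e\in S$, and set $t_e=0$ otherwise. Then $n^{|S|/2}\mathbb EY^S$ is the coefficient of $t^S$ in $\mathbb E\exp(\sqrt n\sum_et_eY_e)$. In this expectation we may replace each $V_e$ by its mean $s$.

Put $h_i=\sum_jt_{ij}w_j$ and $c_{ij}=h_i^\top w_j+h_j^\top w_i$. The random part of the exponent is
$$s\sum_e\xi_e\big(\sqrt n\,t_e-c_e/\sqrt n\big).$$
Since $t_e^2=0$, the logarithm of the expectation of its exponential is
$$\sum_e\Big\{\log\cosh\frac{sc_e}{\sqrt n}-s\sqrt n\,t_e\tanh\frac{sc_e}{\sqrt n}\Big\}=\frac{s^2}{2n}\sum_ec_e^2-s^2\sum_et_ec_e+O(1/n).$$
Errors are understood coefficientwise, and we used that only $O(n)$ of the $c_e$ are nonzero.

We have $\sum_et_ec_e=\sum_ih_i^\top h_i$. Since $\sum_jw_jw_j^\top=nI+O(1)$, we also have $\sum_ec_e^2=n\sum_ih_i^\top h_i+O(1)$. The logarithm therefore equals
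$$-\frac{s^2}2\sum_ih_i^\top h_i+O(1/n)=\log\mathbb E\exp\Big(\mathrm i\sum_i\eta_i^\top h_i\Big)+O(1/n),$$
with independent copies $\eta_i$ of $\eta$. Together with (C.3), this gives
$$n^{|S|/2}\mathbb EY^S=\mathbb E_\eta\prod_{ij\in S}\Big\{x_i^{l\top}x_j^l+\zeta_i^{l\top}w_j+w_i^\top\zeta_j^l+\sum_{l'\ne l}\delta_i^{l'\top}\delta_j^{l'}\Big\}+O(1/n).$$

Now sum over $S\in\beta$. The type frequencies are within $O(1/n)$ of $\pi$, so
$$\mathbb ET^l_\beta(Y)-T^l_\beta(\theta^l)=n^{(v(\beta)-|\beta|)/2}\{\Delta_\beta+O(1/n)\}.$$
Up to a symmetry factor, $\Delta_\beta$ is the expectation, over independent types with law $\pi$, of the indicator of the coloring times the product above with its pure $x^l$ term removed. If $\beta$ contains a cycle, then $v(\beta)\le|\beta|$ and we are done.

For a tree we show that $\Delta_\beta=0$. Expand the product by choosing one summand on each edge. After expanding the inner products, the expectation factors over vertices.

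- Suppose some edges carry a $\delta$ summand. They form a forest, which has a leaf. The factor at this leaf contains exactly one $\delta^{l'}$, so it vanishes by the second identity in (C.1).
- Otherwise some edges carry a $\zeta$ summand. Orient each from its $\zeta$ end to its $w$ end. A nonempty oriented forest has a vertex with outgoing edges and no incoming edge. The factor at this vertex involves only $x^l$ and $\zeta^l$, so it vanishes by the first identity in (C.1). ∎

### C.3 Fluctuations of the connected statistics

**Lemma C.2.** *The vector $T(Y)$ has bounded covariance. Along any subsequence on which its covariance converges, $T(Y)-\mathbb ET(Y)$ converges to a nondegenerate normal law. The covariance remains bounded if a matrix of independent uniform signs is added to $Y$.*

*Proof.* Let $\omega_e$ collect the random variables attached to the pair $e$, including the added sign if there is one. For a graph $G$ without isolated vertices, a *basic statistic* of shape $G$ is a sum over injections $\iota$ of its vertices into $\{1,\dots,n\}$, of the form
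$$n^{-v(G)/2}\sum_\iota f_n(\iota)\prod_{ab\in G}\phi_{ab}(\omega_{\iota(a)\iota(b)}).$$
Here $f_n$ is deterministic and uniformly bounded, and each $\phi_{ab}$ has mean zero. Such a statistic has mean zero and bounded variance.

Consider a joint moment of basic statistics with connected shapes. A term contributes only if every edge, and hence every vertex, is covered at least twice. Up to $O(n^{-1/2})$, only the terms covering each vertex exactly twice remain. Two copies that share a vertex then share all edges at that vertex, and so coincide by connectedness. The moments thus obey Wick's formula asymptotically, and these statistics are jointly asymptotically normal.

We next expand $T_\alpha(Y)$ into basic statistics, for connected $\alpha$ with $v$ vertices. In a given term, suppose $t$ edges take a summand from the braces in (C.2), and $p$ of these take a $\gamma$. Each $\gamma$ adds a factor $\xi_{ij}$ with a free index $j$. The prefactor is $n^{-(v+t+p)/2}$. Group the terms by coincidences of indices, and suppose the free indices produce $p'$ new vertices.

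On each pair, split the product of the random factors into its mean and a centered part. Suppose the mean is chosen on $c$ pairs, and the centered part on a nonempty graph $G$ with $\kappa$ components. Let $I$ be the number of vertices outside $G$, so that $v(G)=v+p'-I$. Summing over these $I$ vertices leaves a basic statistic of shape $G$ multiplied by
$$n^{-(v+t+p)/2+I+v(G)/2}=n^{(I-t-p+p')/2}.$$

Two inequalities bound this exponent. First, the $t$ edges and the $c$ pairs connect the $\kappa$ components and the $I$ other vertices, so
$$I+\kappa-1\le t+c.$$
Second, $c\le p-p'$. To see this, mark one free index at each new vertex. A pair with nonzero mean carries at least two random factors. If both its ends lie in $\alpha$, at most one factor comes from an edge of $\alpha$. If one end is new, at most one factor has a marked index. In either case the pair uses one of the $p-p'$ unmarked indices, and different pairs use different ones.

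The multiplier is therefore at most $n^{(1-\kappa)/2}$. So $T_\alpha(Y)-\mathbb ET_\alpha(Y)$ is a finite sum of connected basic statistics, plus $O_{L^2}(n^{-1/2})$. This proves everything except nondegeneracy.

Take $F=\sum_\alpha a_\alpha T_\alpha(Y)$ with $a\ne0$, and let $j$ be the largest $|\alpha|$ with $a_\alpha\ne0$. Given $\xi$, the entries of $Y$ are independent with variance $b^2-s^2$. Keeping the terms of degree $j$ in the conditional variance gives
$$\operatorname{var}F\ge(b^2-s^2)^j\sum_{|\alpha|=j}a_\alpha^2\,n^{-v(\alpha)}\,\#\{S\in\alpha\}.$$
This is bounded away from zero because every type has positive frequency. ∎

From now on we work along a subsequence on which the covariance converges. Put $b_n=b+n^{-1/3}$.

**Lemma C.3.** *Let $\Delta_n$ be a bounded sequence of vectors and let $\varepsilon>0$. For all large $n$, some matrix $A$ with entries in $\{\pm b_n\}$ satisfies*
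$$\|T(A)-\mathbb ET(Y)-\Delta_n\|\le\varepsilon .$$

*Proof.* By Lemma C.2, $Y$ satisfies this inequality with $\varepsilon/2$ with probability bounded away from zero. By Hoeffding's inequality, $\max_i\|\gamma_i\|\le\log n$ with probability tending to one. On that event, $0\le b_n^2-Y_e^2=O(n^{-1/3})$ for all $e$.

On the same event, round the entries independently to $\pm b_n$, with conditional means $Y_e$. By the variance formula in Lemma A.1,
$$\mathbb E\big[\{T_\alpha(A)-T_\alpha(Y)\}^2\mid Y\big]\le O(n^{-1/3})\operatorname{var}\{T_\alpha(Y+Z)\mid Y\},$$
where $Z$ has independent uniform signs. The conditional variance has bounded expectation by Lemma C.2. Thus rounding changes $T$ by $o_{\mathbb P}(1)$, and the required matrix occurs with positive probability. ∎

### C.4 From connected graphs to all graphs

For a matrix $A$ with entries in $\{\pm b_n\}$, define
$$U^l(A)=\big(T^l_\beta(A)-T^l_\beta(\theta^l)\big)_{\beta\text{ connected}},\qquad G^l(A)=\big(T^l_\beta(A-\theta^l)\big)_{\text{all }\beta}.$$

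**Lemma C.4.** *There is a polynomial map $\Phi_n$, with bounded degree and bounded coefficients, such that $G^l(A)=\Phi_n(U^l(A))$ for all $l$ and all such $A$. Along a further subsequence $\Phi_n\to\Phi$, and zero is an interior point of the convex hull of the range of $\Phi$.*

*Proof.* Drop the superscript $l$ and put $N=A-\theta$. All coefficients below depend on the coloring only through its color counts, so they are the same for every $l$.

For connected $\beta$, expand $A^S=(N+\theta)^S$. A nonempty $S'$ lies in $O(n^{v(\beta)-v(S')})$ members of $\beta$. The remaining edges contribute $O(n^{-(|\beta|-|S'|)/2})$. Connectedness gives $v(\beta)-v(S')\le|\beta|-|S'|$, and hence
$$U_\beta(A)=T_\beta(N)+\sum_{|\beta'|<|\beta|,\ v(\beta')\le v(\beta)}O(1)\,T_{\beta'}(N).\tag{C.4}$$

If $\beta$ is a disjoint union of $\beta_1$ and $\beta_2$, expand $T_{\beta_1}(N)T_{\beta_2}(N)$. The vertex-disjoint pairs $(S_1,S_2)$ give a positive integer multiple of $T_\beta(N)$. In the other terms, remove squares using
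$$N_e^2=b_n^2-\theta_e^2-2\theta_eN_e .$$
This leaves monomials $N^{S'}$ with $S_1\triangle S_2\subset S'\subset S_1\cup S_2$. If $I$ vertices of $S_1\cup S_2$ lie outside $S'$, each of them belongs to both graphs, so $v(\beta)\ge v(S')+2I$. There are $O(n^I)$ such pairs for a given $S'$. These terms therefore sum to a bounded constant plus bounded multiples of statistics $T_{\beta'}(N)$ with fewer vertices and no more edges. Induction on $|\beta|+v(\beta)$ now yields $\Phi_n$.

For the last assertion, let $A$ have independent entries in $\{\pm b_n\}$ with means $\theta_e$. The coordinates of $G(A)$ are centered and uncorrelated, and their variances have positive limits. By (C.4) and hypercontractivity, $U(A)$ has bounded moments of every order. Pass to a subsequence on which $\Phi_n\to\Phi$ and $U(A)$ converges in law to some $U_\infty$.

Then $\Phi(U_\infty)$ has mean zero and nonsingular covariance. So the range of $\Phi$ lies in no closed half-space whose boundary passes through zero. ∎

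### C.5 Completion of the proof

Choose $\tau_1,\dots,\tau_J$ so that zero is interior to the convex hull of the points $\Phi(\tau_a)$. For each $a$, we construct one matrix whose statistics are near $\tau_a$ for all $L$ signals.

By Lemma C.1, the vectors
$$\Delta^l=\tau_a-\big(\mathbb ET^l_\beta(Y)-T^l_\beta(\theta^l)\big)_{\beta\text{ connected}}$$
are bounded. Fix an uncolored connected graph with $v$ vertices. The sum $c$ of the coordinates of $\Delta^l$ over its classes does not depend on $l$. Indeed, the sum of the corresponding $T^l_\beta(Y)$ ignores colors, and $T^l_\beta(\theta^l)$ depends only on the color counts.

Lift these coordinates to a signed measure $\nu_l$ of mass $c$ on $\mathcal S^v$. For any fixed probability measure $\rho$ on $\mathcal S^v$, the signed measure
$$\sum_{l=1}^L\rho^{\otimes(l-1)}\otimes\nu_l\otimes\rho^{\otimes(L-l)}-(L-1)\,c\,\rho^{\otimes L}$$
has marginals $\nu_1,\dots,\nu_L$. It lifts to $\mathcal U^v$ because $\mathcal U$ projects onto $\mathcal S^L$. Doing this for every graph gives a bounded vector $\Delta_n$, indexed by the classes $\alpha$, that reduces to $\Delta^l$ for each $l$.

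Lemma C.3 now provides matrices $A^1,\dots,A^J$ such that every $U^l(A^a)$ is as close to $\tau_a$ as we wish. By Lemma C.4, the points $L^{-1}\sum_lG^l(A^a)$ are then close to $\Phi(\tau_a)$. Their convex hull contains zero, so there are probability weights $p_a$ with
$$\sum_{a=1}^Jp_a\,\frac1L\sum_{l=1}^LG^l(A^a)=0.\tag{C.5}$$

Take $A=A^a$ with probability $p_a$. Apply one uniform permutation of the vertices to $A$ and to all the signals. Then list the signals in uniformly random order. The empirical law of $(x_i^1,\dots,x_i^L)$ is unchanged, so (ii) holds.

Condition on the $l$th listed signal $X^l$, and let $\theta^l$ be its mean matrix. All signals have the same color counts, so its original index is still uniform and independent of $a$. Given both indices, the vertex permutation pulls each edge set $S$ back to a uniform member of its class. Thus $\mathbb E\{(A-\theta^l)^S\mid X^l\}$ is a multiple of a coordinate of (C.5), and vanishes for $1\le|S|\le k$.

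Every function of a two-valued variable is affine. These identities therefore say that, given $X^l$, the entries are $k$-wise independent with means $\theta^l_e$. Finally, round the entries independently from $\pm b_n$ to $\pm\sigma$, preserving their means. This preserves $k$-wise independence and gives (i).

Every subsequence has a further subsequence along which the construction succeeds. It therefore succeeds for all large $n$. ∎
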